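# A short proof of exactness for a corrected fast upper-envelope scan

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dobrescu and Shanker (2022) state that their fast upper-envelope scan (FUES) keeps exactly the optimal points of an endogenous grid. We show that this statement needs correction: under their assumptions, and on arbitrarily fine grids, no rule using only the grid data is always exact. We then give a short proof of their full conclusion for a corrected scan. The correction restricts the left-turn test and evaluates one choice-specific value function whenever the grid tests are inconclusive. The hypotheses are those used in the original argument: concave choice-specific values, separated Lipschitz policies, two optimal starting points, and an optimal first point after each crossing. The proof reduces every decision of the scan to a single inequality. Adding their grid-spacing assumption, we also determine exactly when the extra evaluation can be omitted.

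Key Words: dynamic programming, endogenous grid method, upper envelope, non-convex optimization

JEL Classification: C61, C63

## 1 Introduction

Much of the cost of solving a dynamic program lies in the maximization performed at each state. The endogenous grid method (EGM) of Carroll (2006) avoids this step by inverting the Euler equation. When some choices are discrete, however, the value function is the upper envelope of several concave *branches*, one for each sequence of discrete choices. EGM then returns *candidates* on various branches, and only those on the envelope are *optimal*.

Dobrescu and Shanker (2022), henceforth DS, select candidates by a left-to-right scan that looks for jumps in the policy and turns in the value. Their main result, DS Proposition 1, says that if the first two candidates are optimal, then the scan keeps a candidate if and only if it is optimal. The statement lists their Assumptions 1–4, and its proof also invokes their Assumption 5. Throughout, we refer to the version dated August 3, 2022, and make no claim about later revisions.

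**We do not prove that proposition as printed, because it is false, even under all five assumptions.** We give two problems with identical EGM output and different optimal candidates, so no reading of the DS pseudo-code can make it true. A second example refutes DS Claim 1, according to which a left turn from two optimal candidates leads to a third.

Our main result proves both directions of the DS conclusion after one repair for each example. A left turn is trusted only if the last two kept candidates are known to share a branch. When the grid tests do not settle a candidate, the branch of the last kept candidate is evaluated exactly. We assume concave branches, separated Lipschitz policies, two optimal starting candidates, and that the first candidate after each crossing is optimal.

The simplification comes from one observation: *a candidate is optimal exactly when it lies on or above the branch of the preceding optimal candidate.* Every test in the scan checks this inequality, directly or through a secant of that branch. DS instead treat the two directions separately, split each by the direction of the turn, and track several branches through a preliminary claim. Here both directions are proved together and only one branch appears.

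The scan, the assumptions, the induction along the grid and the estimate behind the jump test are due to DS, who draw on Graham (1972). Iskhakov et al. (2017) and Druedahl and Jørgensen (2017) construct envelopes by comparing interpolated values. Fella (2014) checks EGM candidates by direct maximization in non-concave regions, and our extra evaluation is a single-branch version of that idea. Using an exact test only when cheap tests fail is also familiar in computational geometry (Shewchuk, 1997). Liu and Iskhakov (2026) observe that grid-based methods, FUES included, only approximate the location of kinks, and they locate kinks by root finding in piecewise-affine models. Our first example concerns the classification of the grid points themselves. It uses the standard adversary argument of information-based complexity (Traub et al., 1988).

Section 2 gives the examples. Section 3, whose proofs do not depend on them, states the scan and proves its exactness. Section 4 concludes.

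## 2 Illustrative examples

Both examples have concave branches and two optimal starting candidates. They also satisfy all five DS assumptions, which require the following:

1. The transition is smooth, monotone and invertible.
2. The policies of distinct branches are at least $D$ apart.
3. The policies are $M$-Lipschitz.
4. Consecutive optimal candidates are at most $\delta$ apart, where $D/\delta>2M$.
5. On each side of a crossing, the two nearest optimal candidates share a branch, and the first candidate after the crossing lies on the incoming branch.

### 2.1 Model environment

An agent with assets $x\in[0,8]$ consumes $c$ and saves $s=x+4-c$, with $c,s\in[0,8]$. Under discrete choice $i\in\{-1,0,1\}$ the payoff is $u(c)+G^i(s)$, where

$$u(c)=16(c-4)-(c-4)^2,\qquad G^i(s)=u(s)+4i(s-4)-2i^2 .$$

These functions are increasing and strictly concave. Write $t=x-4$. The first order condition $u'(c)=(G^i)'(s)$ gives the savings policy and value of branch $i$:

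$$p^i=4+i+\frac t2,\qquad Q^i=16t-\frac{t^2}{2}+2it. \tag{1}$$

From an exogenous point $s$, EGM selects the $i$ that maximizes $G^i(s)$ and inverts the first order condition. So a point on branch $i$ can be generated by EGM whenever $G^i$ is the largest continuation value at $s=p^i$.

Fix any $h\in(0,1/20]$. In both examples we take $D=M=1$.

### 2.2 Example 1: The grid does not determine the optimal points

Allow the choices $i=\pm1$, and place candidates

- on branch $-1$ at $t\in(2h+4h\mathbb Z)\cap[-4,2)$;
- on branch $1$ at $t\in(4h\mathbb Z\cup\{h\})\cap(-2,4]$.

EGM generates these points because $G^1(s)-G^{-1}(s)=8(s-4)$. No exogenous point lies in $(3-h,3+h)$.

Let $\phi\ge0$ be smooth and even, with compact support in $(-1,1)$, with $\phi(0)>0$, and with $|\phi|,|\phi'|,|\phi''|\le1$. Define problems $P_+$ and $P_-$ by replacing $G^{-1}(s)$ with

$$G^{-1}(s)\pm h^2\phi\Big(\frac{s-3}{h}\Big).$$

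The two problems agree near every exogenous point, so they have identical EGM output.

In either problem the new $G^{-1}$ is increasing, with second derivative in $[-3,-1]$. By the first order condition, branch $-1$ is unchanged for $|t|\ge2h$, and $p^{-1}\in[3-h,3+h]$ for $|t|\le2h$. Hence

$$p^1-p^{-1}\ge2-2h\ge D,\qquad \frac{dp^{-1}}{dx}=\frac{2}{2-(G^{-1})''}\in\Big[\frac25,\frac23\Big].$$

The envelope theorem gives $(Q^i)'=u'(x+4-p^i)$. It follows that $-2\le(Q^i)''<0$, and that $Q^1-Q^{-1}$ has derivative $2(p^1-p^{-1})>0$.

The difference $Q^1-Q^{-1}$ is within $h^2$ of $4t$. At $t=0$ it equals $\mp h^2\phi(0)$, since $\phi'(0)=0$ leaves $p^{-1}=3$ there. The unique crossing therefore lies at some $t\in(0,h)$ in $P_+$, and at some $t\in(-h,0)$ in $P_-$.

In $P_+$, the optimal candidates are those on branch $-1$ with $t\le-2h$ and those on branch $1$ with $t\ge h$. In $P_-$, the candidate at $t=0$ is optimal as well. These lists show that the fourth and fifth DS assumptions hold in both problems with $\delta=4h$, and that the first two candidates are optimal.

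A rule that sees only the EGM output, $u$, the transition and the constants $D,M,\delta$ must treat the candidate at $t=0$ alike in both problems. **It is therefore wrong in one of them.** This refutes DS Proposition 1 for arbitrarily small $\delta$.

### 2.3 Example 2: A left turn to a sub-optimal point

Return to (1), allow all three choices, and subtract $h$ from $G^0$, and hence from $Q^0$. The envelope is $16t-t^2/2+2|t|$, with its only crossing at $t=0$. Within $[-4,4]$, place candidates

- on branch $-1$ at $t=-4h,-8h,\dots$;
- on branch $1$ at $t=h,6h,11h,\dots$;
- on branch $0$ at $t=5h$.

We have $G^{\pm1}(s)-u(s)=\pm4(s-4)-2$ and $G^0(s)-u(s)=-h$. The candidates on branch $\pm1$ have $\pm(s-4)\ge1$. The candidate on branch $0$ has $s-4=5h/2$, and $10h-2<-h$. So EGM generates all of them. The five DS assumptions hold with $\delta=5h$.

The candidates at $-4h$, $h$ and $5h$ are consecutive, and the first two of them are optimal. The successive secant slopes are

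$$16-\frac65+\frac{3h}{2}\qquad\text{and}\qquad16-\frac34-3h .$$

The second is larger because $h<1/10$, so the three points turn left. Yet the third lies $11h$ below the envelope. This refutes DS Claim 1. A scan that keeps every left turn fails here, however it handles right turns.

## 3 Theoretical foundations

### 3.1 The general discrete-continuous optimization problem

Let $u$ be a payoff, $f$ a transition function and $(G^i)_{i\in\mathbb D}$ a family of continuation values. For states $x\in[0,\bar K]$, define

$$Q^i(x)=\max_{c\ \text{feasible}}\big\{u(c)+G^i(f(c,x))\big\},\qquad V(x)=\max_{i\in\mathbb D}Q^i(x).$$

Let $p^i(x)$ be the next state $f(c,x)$ at the maximizer for choice $i$.

#### 3.1.1 The EGM and the corrected scan

EGM returns candidates $n=1,\dots,N$ with states $x_1<\dots<x_N$, next states $x_n'$ and values $v_n$. The branch of candidate $n$ is the choice $d(n)\in\arg\max_iG^i(x_n')$ used to generate it. The candidate is *optimal* if $v_n=V(x_n)$.

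Fix constants $D,\delta>0$ and $M\ge0$, and an integer $L\ge0$. For $m<n$, let $\ell_{mn}$ be the line through $(x_m,v_m)$ and $(x_n,v_n)$. Call $m$ and $n$ *linked* if

$$x_n-x_m\le\delta\qquad\text{and}\qquad\frac{|x_n'-x_m'|}{x_n-x_m}<\frac D\delta-M. \tag{2}$$

This is the DS test for the absence of a jump, restricted to the distances at which it is valid.

**Algorithm 1: Corrected fast upper-envelope scan**

Keep candidates 1 and 2. For $n=3,\dots,N$, let $a<b$ be the last two candidates kept, and go through the following lines until $n$ is kept or discarded.

1. *No jump.* If $b$ and $n$ are linked, keep $n$.
2. *Left turn.* If $a$ and $b$ are linked and $v_n>\ell_{ab}(x_n)$, keep $n$.
3. *Forward scan.* Let $q$ be the first candidate linked to $b$ with $n<q\le n+L$. If $q$ exists and $v_n<\ell_{bq}(x_n)$, discard $n$.
4. *Evaluation.* Keep $n$ if $v_n\ge Q^{d(b)}(x_n)$, and discard it otherwise.

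The link required in line 2 responds to Example 2. Line 4 responds to Example 1. It solves one problem with the discrete choice fixed, and so needs $G^{d(b)}$ away from the grid.

**Remark 1** Line 3 reads the verbal description of the forward scan in DS Section 2.1.3 as a comparison with a chord. In the DS pseudo-code, the forward scan retains $n$ only if $g_{nq}>g_{bn}>g_{bq}$, where $g$ denotes a secant slope. This is impossible for $b<n<q$, since $g_{bq}$ is a weighted average of the other two slopes.

### 3.2 Proof of no approximation error

**Definition 1** *A state $z\in[x_1,x_N)$ is a crossing point if some branch leaves the envelope there. That is, for some $i$ and $\epsilon>0$, we have $Q^i(z)=V(z)$ and $Q^i<V$ on $(z,z+\epsilon)$.*

**Assumption 1** *On $[x_1,x_N]$, each $Q^i$ is finite, continuous and concave, and each $p^i$ is single-valued. Every candidate lies on its branch: $v_n=Q^{d(n)}(x_n)$ and $x_n'=p^{d(n)}(x_n)$.*

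**Assumption 2** *For $i\ne j$ and all $x$, we have $|p^i(x)-p^j(x)|\ge D$.*

**Assumption 3** *Each $p^i$ is $M$-Lipschitz.*

**Assumption 4** *Consecutive optimal candidates are at most $\delta$ apart, and $D/\delta>2M$.*

**Assumption 5** *The first candidate strictly to the right of any crossing point is optimal.*

Assumption 1 records the concave setting that DS use throughout, in which the first order condition is sufficient once the discrete choice is fixed. It replaces their regularity condition on $f$, for which we have no other use. Assumptions 2–4 are theirs.

Assumption 5 is item 3 of theirs, in the form in which they describe it in words. DS tacitly take branches to meet with distinct slopes and away from candidates, and our wording also specifies the remaining cases. We do not need their items 1 and 2, and Proposition 1 does not need Assumption 4.

The first claim is the DS jump estimate.

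**Claim 1** *Under Assumptions 1–3, linked candidates have the same branch.*

**Proof.** If $m<n$ are linked, then Assumption 3 and (2) give

$$|p^{d(n)}(x_n)-p^{d(m)}(x_n)|\le|x_n'-x_m'|+M(x_n-x_m)<\frac D\delta(x_n-x_m)\le D .$$

Assumption 2 forces $d(m)=d(n)$. ■

The second claim reduces optimality to a comparison with one branch.

**Claim 2** *Let Assumptions 1 and 5 hold. Let $b$ be the last optimal candidate before $n$, and put $Q=Q^{d(b)}$. Then*

$$V(x_n)=\max\{v_n,\,Q(x_n)\}. \tag{3}$$

**Proof.** Both terms are at most $V(x_n)$, so we may suppose $Q(x_n)<V(x_n)$. The set of $x\in[x_b,x_n]$ at which $Q(x)\ge Q^i(x)$ for all $i$ is closed, contains $x_b$ and omits $x_n$. Its largest element is therefore a crossing point. The first candidate to the right of that point is one of $b+1,\dots,n$, and it is optimal by Assumption 5. By the choice of $b$, it must be $n$. ■

**Proposition 1** *Let Assumptions 1–3 and 5 hold, and let candidates 1 and 2 be optimal. Then, for every $L\ge0$, Algorithm 1 keeps a candidate if and only if it is optimal.*

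**Proof.** Let $n\ge3$, and suppose inductively that all earlier decisions were correct. Then $b$ is the last optimal candidate before $n$. With $Q=Q^{d(b)}$, identity (3) says that

$$n\text{ is optimal}\iff v_n\ge Q(x_n). \tag{4}$$

By Claim 1, every candidate linked to $b$ lies on the graph of $Q$. A concave function lies on or above a secant between the secant's two defining points, and on or below it outside them. Hence:

- if line 1 keeps $n$, then $v_n=Q(x_n)$;
- if line 2 keeps $n$, then $v_n>\ell_{ab}(x_n)\ge Q(x_n)$;
- if line 3 discards $n$, then $v_n<\ell_{bq}(x_n)\le Q(x_n)$.

Each decision agrees with (4), and line 4 tests (4) directly. ■

**Remark 2** Assumption 5 cannot be dropped. In model (1) with $i=\pm1$, $D=M=1$ and $\delta=4h$, put candidates on branch $-1$ at $t=-2h,-h,h$ and on branch $1$ at $t=2h$. Assumptions 1–4 hold, but line 1 keeps the sub-optimal candidate at $t=h$.

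### 3.3 When the corrections can be omitted

Define the *grid-only scan* by replacing line 4 with the rule "keep $n$ if $q$ exists, and discard it otherwise". This is the DS forward scan as read in Remark 1, which trusts the chord in both directions. Taking $L=0$ gives a scan with no forward step.

**Corollary 1** *Let Assumptions 1–5 hold, and let candidates 1 and 2 be optimal. For $n\ge3$, let $a<b$ be the last two optimal candidates before $n$, and define $q$ as in line 3. The grid-only scan keeps exactly the optimal candidates if and only if the following hold for every $n\ge3$:*

1. *If $n$ is sub-optimal and $q$ exists, then $v_n<\ell_{bq}(x_n)$.*
2. *If $n$ is optimal and $d(n)\ne d(b)$, then the test in line 2 succeeds or $q$ exists.*

*Condition 1 holds whenever, for some $\kappa\ge0$, every $Q^i(x)+\kappa x^2/2$ is convex and every sub-optimal candidate satisfies $V(x_n)-v_n>\kappa\delta^2/8$.*

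**Proof.** By Proposition 1, the grid-only scan is exact if and only if its last line decides correctly at every candidate that reaches line 4 of Algorithm 1. A sub-optimal $n$ is never kept by lines 1 and 2, so it reaches line 4 with a $q$ precisely when condition 1 fails. An optimal $n$ is linked to $b$ if and only if $d(n)=d(b)$, by Claim 1 and Assumptions 3 and 4. So it reaches line 4 without a $q$ precisely when condition 2 fails.

For the last statement, suppose $n$ is sub-optimal and $q$ exists. Then $V(x_n)=Q^{d(b)}(x_n)$ by (3), and the convexity hypothesis gives

$$V(x_n)-\ell_{bq}(x_n)\le\frac\kappa2(x_n-x_b)(x_q-x_n)\le\frac{\kappa\delta^2}{8}<V(x_n)-v_n .\qquad■$$

The order $\delta^2$ cannot be improved. Both problems in Example 1 satisfy the convexity hypothesis with $\kappa=2$, and condition 2 with $L=2$. In both, every sub-optimal candidate lies at least $\phi(0)\delta^2/16$ below the envelope. Still, no rule based on the grid is exact for both.

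**Remark 3** Under the hypotheses of Corollary 1, the link required in line 2 matters only when $a$, $b$ and $n$ lie on three different branches. If $d(a)=d(b)$, the link is automatic. If $d(n)=d(b)$, then $n$ is optimal by (3) and line 1 applies. If $d(n)=d(a)$, then $v_b\ge Q^{d(a)}(x_b)\ge\ell_{an}(x_b)$, so there is no left turn. With only two branches, the original left-turn rule can therefore be used unchanged.

## 4 Conclusion

When the first candidate after each crossing is optimal, deciding whether a candidate is optimal takes one comparison with the branch of the preceding optimal candidate. With concave branches and separated Lipschitz policies, the jump, turn and chord tests are valid shortcuts for that comparison. This proves exactness of the corrected scan from two optimal starting points. The DS assumptions do not ensure that grid data can settle every such comparison. An exactness guarantee must therefore use further information, as in Proposition 1, or a further hypothesis, as in Corollary 1.
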